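# LTLf Modulo Theories Can Be Decidable and Non-Regular

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether LTLf Modulo Theories ($\mathrm{LTL}_f^{MT}$) can have non-regular Boolean abstractions over a theory for which its satisfiability problem is decidable. We show that it can. We construct a complete theory over which the full logic is PSPACE-complete, like LTLf, although the lengths of the models of one formula form a non-regular set. We give two such theories whose combination, with no shared sort or symbol, makes the logic undecidable. Moreover, a language is decidable exactly when it is the intersection of two abstractions, each over a theory with decidable $\mathrm{LTL}_f^{MT}$ satisfiability. We also prove two limits, valid for every theory with at least two data values and decidable $\mathrm{LTL}_f^{MT}$ satisfiability: infinite abstractions obey a weak pumping lemma, and the abstractions are closed under complement only if they are all regular.

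## 1 Introduction

Linear Temporal Logic over finite traces (LTLf) [De Giacomo and Vardi, 2013] defines only regular languages, and its satisfiability problem is PSPACE-complete. The logic $\mathrm{LTL}_f^{MT}$ of Geatti et al. [2022] puts first-order formulas over a theory in the place of propositions, and lets them compare data at consecutive instants. To measure the gain, its authors forget the data and consider the resulting language over a finite alphabet, the *Boolean abstraction*. Using integer arithmetic, they exhibit an abstraction that LTLf cannot define. They also note that arithmetic makes satisfiability undecidable.

However, their example is still regular. Arithmetic yields non-regular abstractions too, but it does so through the same counters that cause undecidability. Call a theory *LTLf-decidable* if satisfiability of $\mathrm{LTL}_f^{MT}$ formulas over it, quantifiers included, is decidable. *Can an LTLf-decidable theory have a non-regular abstraction?*

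Earlier work suggests that it cannot. The general decidability criterion for $\mathrm{LTL}_f^{MT}$, *finite memory* [Geatti et al., 2023], asks that finitely many formulas suffice to summarize all prefixes of a trace. The amalgamation method [Bojańczyk et al., 2013] also leads to a finite state space, while a counting mechanism makes temporal logic with constraints undecidable [Demri and D'Souza, 2007]. For first-order logic with least fixpoints, decidability even forces every fixpoint to be reached in finitely many stages [Przybyłek, 2020, Theorem 2.6].

Our main contribution is a positive answer. We construct a complete theory, with two binary relations and two constants, over which $\mathrm{LTL}_f^{MT}$ is PSPACE-complete and has a non-regular abstraction (Theorem 6). We know of no earlier LTLf-decidable theory with such an abstraction. A variant of the construction makes every decidable language the intersection of two abstractions, each over its own LTLf-decidable theory (Corollary 2).

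The answer matters for theory combination. Two LTLf-decidable theories with disjoint sorts and symbols can be combined if one of them has only regular abstractions (Theorem 7). Without this assumption, two PSPACE-complete problems can combine into an undecidable one (Theorem 8). Known failures of combination in SMT exploit the cardinality of a shared domain [Bonacina et al., 2006; Toledo et al., 2025]. Our two theories have nothing in common except the time line.

We also prove limits for all LTLf-decidable theories with at least two data values: a weak pumping lemma (Theorem 1), and the fact that closure under complement forces regularity (Theorem 2). These have precedents for abstract families of languages (AFLs). An intersection-closed full AFL contains all recursively enumerable languages if it contains $\{a^nb^n\}$ [Hartmanis and Hopcroft, 1970] or an infinite unary language whose lengths grow geometrically. The one generated by a unary language of density one does not [Ginsburg and Goldstine, 1973]. That last result concerns a fixed list of operations on languages. A theory must also withstand quantifiers, negated constraints and equality tests between data.

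Section 2 defines abstractions, and Section 3 gives the limits. Sections 4 and 5 present the theories and their decision procedure. Section 6 treats combination, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Boolean abstractions

We begin with an example over the integers. Read an instant as $a$ if $y>0$ and as $b$ otherwise. Then the models of
$$x=0\land\Big((y>0\land{\bigcirc}x=x+1)\;\mathsf U\;\big((y\le0\land{\bigcirc}x=x-1)\;\mathsf U\;(y\le0\land x=1\land\widetilde{\mathsf X}\bot)\big)\Big)$$
spell exactly the words $a^nb^n$ with $n\ge1$. Here ${\bigcirc}x$ is the next value of $x$, and the weak tomorrow formula $\widetilde{\mathsf X}\bot$ marks the last instant.

**Theories.** We use the syntax and semantics of Geatti et al. [2022]. A theory $\mathcal T$ is a class of structures, and a trace is a nonempty finite sequence of variable valuations in one of them. Throughout, theories are nonempty, have equality, and have a sort with at least two elements in every structure. A proposition can therefore be coded as an equality between two fresh variables. A theory is *complete* if all its structures satisfy the same first-order sentences. Languages consist of nonempty words.

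**Abstractions.** A *labelling* assigns to each letter $a$ of a finite alphabet $\Gamma$ a first-order formula $\lambda_a$ about the current values of the variables. The *abstraction* of $\phi$ is the set of words $a_0\cdots a_{n-1}$ such that some model of $\phi$ of length $n$ satisfies $\lambda_{a_i}$ at each instant $i$.

Geatti et al. label an instant with a set of unary predicates. Their definition tests $\exists xP(x)$, while their example tests $P$ on the current value of $x$. Labellings cover both readings. The examples in Theorems 6 and 8 need only the *one-letter labelling* $\lambda_a=\top$, which records the length of a model.

**Automata.** A *$\mathcal T$-automaton* has finitely many control states, a tuple $\bar x$ of registers, and finitely many transitions $(p,a,\gamma(\bar x,\bar x'),p')$, where the *guard* $\gamma$ is a first-order formula. One control state is initial, and some of the others are final.

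A *configuration* is a control state together with values for the registers. A *run* is a sequence of configurations in one structure of $\mathcal T$, linked by transitions whose guards hold. A word is accepted if it labels a run from the initial state to a final state. The following is a routine reformulation of the tableau of Geatti et al. [2022].

**Lemma 1.** *The abstractions over $\mathcal T$ are the languages of $\mathcal T$-automata. Both translations are effective and introduce no quantifiers. For the one-letter labelling, the automaton of $\phi$ has $2^{O(|\phi|)}$ control states, at most $|\phi|$ registers, and guards of quantifier rank at most $|\phi|$. Its transitions have polynomial size and can be enumerated in polynomial space.*

Thus $\mathcal T$ is LTLf-decidable exactly when emptiness of $\mathcal T$-automata is decidable. In that case, a product construction decides whether an abstraction meets a given regular language. In particular, every abstraction is then a decidable language.

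## 3 What decidability rules out

The language $\{a^nb^n\}$ cannot be obtained over an LTLf-decidable theory, whatever formula is used. The reason is a form of pumping. For $\Delta\subseteq\Gamma$, let $|w|_\Delta$ count the positions of $w$ with a letter in $\Delta$. A *$d$-cube for $\Delta$* is a set of words
$$u_0\{v_1,v_1'\}u_1\cdots\{v_d,v_d'\}u_d\qquad\text{with }|v_i|_\Delta\ne|v_i'|_\Delta\text{ for all }i.$$

**Theorem 1 (Pumping).** *Let $K$ be an abstraction over $\mathcal T$ on which $|w|_\Delta$ is unbounded. If, for some $d$, $K$ contains no $d$-cube for $\Delta$, then $\mathcal T$ is not LTLf-decidable. If the formula and labelling defining $K$ are quantifier-free, satisfiability is already undecidable for quantifier-free formulas.*

Intuitively, two copies of the automaton for $K$ form a counter. One advances on increments, the other on decrements, and a zero test checks that their configurations agree. The test may succeed wrongly, but each error adds a dimension to a cube in $K$. If errors are bounded in number, repeating the computation often enough produces an error-free copy.

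**Corollary 1.** *The following are not abstractions over any LTLf-decidable theory:*

1. *an infinite language $\{a^{m_1},a^{m_2},\dots\}$ with $m_{i+1}\ge2m_i$;*
2. *a language whose projection to the letters $a,b$ is $\{a^nb^n\mid n\ge1\}$.*

*Proof.* We show that neither contains a 2-cube for $\{a\}$. In the first case, a cube gives lengths $m$, $m+\delta$, $m+\delta'$ and $m+\delta+\delta'$ with $m,\delta,\delta'>0$. The last is at least twice each of the middle two, hence at least their sum, which is false.

In the second case, let $v_i$ have more $a$'s than $v_i'$. Then it also has more $b$'s. So $v_1$ and $v_2$ each contain both letters, and the word that uses them has a $b$ before an $a$. ∎

Theorem 1 also shows what a non-regular LTLf-decidable theory has to give up.

**Theorem 2.** *The abstractions over an LTLf-decidable theory are closed under complement if and only if they are all regular.*

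The proof borrows from Zetzsche et al. [2017] the idea of using complementation to define the Myhill–Nerode equivalence. Their theorem on Boolean closed full trios does not apply directly, since it requires closure under erasing morphisms.

## 4 Theories of path spaces

We want a graph with two vertices $s,t$ in which the paths from $s$ to $t$ spell a given language $L$. Taking one separate path per word fails, because two variables walking along a long path form a counter. We use instead a graph that contains every configuration compatible with $L$.

Its construction follows that of generalized Urysohn spaces [Conant, 2017], with sets of words as distances, as in Jawhari et al. [1986].

**Hulls.** For $A\subseteq\Gamma^+$, let $A|_r$ be the set of its words of length at most $r$. We use two operators $A\mapsto\langle A\rangle$.

- The *trivial hull*, over any alphabet, is $\langle A\rangle=A$.
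- The *interval hull* is defined for $\Gamma=\{a\}$, where we identify $a^n$ with $n$. It adds to $A$ every interval $[m,n]$ with $m,n\in A$ and $m\le n\le2m$.

The interval hull fills exactly the gaps between consecutive elements $m<n\le2m$ of $A$. So both hulls are extensive, monotone and idempotent. They also satisfy
$$\langle A\rangle\cdot\langle B\rangle\subseteq\langle A\cdot B\rangle,\tag{H1}$$
$$\langle A\rangle|_r\subseteq\langle A|_{2r}\rangle.\tag{H2}$$
For the interval hull, (H2) is immediate. For (H1), note that $n\le2m$ implies $n+c\le2(m+c)$, so $\langle A\rangle\cdot B\subseteq\langle A\cdot B\rangle$. Apply this on both sides and use idempotence.

A set is *closed* if it equals its hull. From now on, one of the two hulls is fixed.

**Definition 1 (Path space).** A *space* is a linear order with a closed set $D(x,y)\subseteq\Gamma^+$ for each pair $x<y$, such that $D(x,y)\cdot D(y,z)\subseteq D(x,z)$ whenever $x<y<z$.

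An *extension* of a space adds points without changing the order or $D$ on the old ones. A *graph* is a linear order with edges $(x,w,y)$, where $x<y$ and $w\in\Gamma^+$. The label of a path is the concatenation of the labels of its edges. By (H1), a graph *generates* a space, in which $D(x,y)$ is the hull of the set of labels of paths from $x$ to $y$.

**Types.** The *$r$-type* of a tuple in a space records the equalities and the order among its entries, and the sets $D(x,y)|_r$. We also view it as a finite graph, with an edge for each word in these sets.

A candidate for an $r$-type occurs in some space exactly when it is the $r$-type of the space it generates. Indeed, the generated sets lie between those of the candidate and those of any space where it occurs. Hence we can effectively list the $r$-types.

The interval hull serves to keep types small. In a closed set, each maximal interval starts beyond twice the end of the previous one. At most $\rho+1$ of them therefore meet $[1,2^\rho]$. With endpoints written in binary, a $2^\rho$-type of a $k$-tuple takes $O(k^2\rho^2)$ bits.

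**The theories.** A space $X$ is *generic* if, for every $r$, every tuple $\bar b$ in $X$ and every point $b$ of an extension of $X$, there is $b'\in X$ such that $\bar bb'$ and $\bar bb$ have the same $r$-type. Every countable space has a generic extension (Lemma 2 in the Appendix).

We view a space as a structure with the relation $<$ and, for each $a\in\Gamma$, the relation
$$E_a(x,y)\iff x<y\text{ and }a\in D(x,y).$$

**Definition 2.** For a closed language $L$, the theory $\mathcal T_L$ is the class of generic spaces with two constants $s<t$ such that $D(s,t)=L$.

**Theorem 3.**

1. *In generic spaces, the truth of a formula $\psi(\bar x)$ over $<$ and the $E_a$, of quantifier rank at most $q$, depends only on the $2^q$-type of $\bar x$. It can be computed from $\psi$ and the type. For the interval hull, this computation and the recognition of types take polynomial space.*
2. *For every closed $L$, the theory $\mathcal T_L$ is complete and $L$ is an abstraction over it. For $\Gamma=\{a\}$, $L$ is the one-letter abstraction of*
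$$\phi_{\mathrm{path}}\equiv x=s\land\big(E_a(x,{\bigcirc}x)\;\mathsf U\;(E_a(x,t)\land\widetilde{\mathsf X}\bot)\big).$$

Acceptance of a fixed word is expressed by a first-order sentence. Replacing $\mathcal T_L$ by the class of all models of its sentences would thus change no abstraction.

## 5 The decision procedure

Theorem 3 says that a guard sees only the short words of $L$. We now approximate a whole automaton by forgetting the long ones.

Let $\mathcal A$ be a $\mathcal T_L$-automaton with guards of quantifier rank at most $q$. We treat $s$ and $t$ as two further registers that never change, and let $k$ be the total number of registers.

**Definition 3 (Approximation).** For $r\ge2^{q+1}$, the finite automaton $\mathcal A_r$ is defined as follows.

- Its states are the pairs $(p,\tau)$, where $p$ is a control state and $\tau$ is an $r$-type of $\bar x$ with $s<t$ and $D(s,t)|_r=L|_r$. A pair is initial or final if $p$ is.
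- It moves from $(p,\tau)$ to $(p',\tau')$ on $a$ if there are a transition $(p,a,\gamma,p')$ and an $r$-type $\theta$ of $\bar x\bar x'$ that restricts to $\tau$ and $\tau'$ and satisfies $\gamma\land s'=s\land t'=t$.

**Theorem 4 (Approximation).** *Every word accepted by $\mathcal A$ is accepted by $\mathcal A_r$. Conversely, a word of length $\ell$ accepted by $\mathcal A_r$ is accepted by $\mathcal A$, provided that $L$ contains all words with length in $(r,\,rk(\ell+1)]$.*

Let $S_r$ be the number of states of $\mathcal A_r$. If $\mathcal A_r$ accepts a word, it accepts one of length at most $S_r$. So, for decidable $L$, the following procedure is correct whenever it halts.

> **Algorithm 1.** Satisfiability of $\phi$ over $\mathcal T_L$.
> 1. Let $\mathcal A$ be the automaton of $\phi$, and set $r\gets2^{q+1}$.
> 2. **While** $L$ misses a word with length in $(r,\,rk(S_r+1)]$, set $r\gets r+1$.
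> 3. **Return** SAT if $\mathcal A_r$ accepts some word, and UNSAT otherwise.

**Termination.** Put $g(r)=2^{2^{r^2}}$. Call $L$ *thick* if, for infinitely many $r$, it contains all words with length in $(r,g(r)]$. Outside these ranges, $L$ is unconstrained.

**Theorem 5.** *With the trivial hull, $\mathcal T_L$ is LTLf-decidable for every decidable thick language $L$.*

*Proof.* There are at most $k^k2^{k^2r|\Gamma|^r}$ $r$-types of $k$-tuples. For a fixed $\mathcal A$, we thus have $rk(S_r+1)\le g(r)$ for all large $r$. By thickness, Algorithm 1 halts. ∎

The next proof alternates between long ranges of lengths, as in Ladner [1975].

**Corollary 2.**

1. *A language is decidable if and only if it is the intersection of two abstractions, each over a complete LTLf-decidable theory.*
2. *Some non-regular context-free language is an abstraction over a complete LTLf-decidable theory.*

*Proof.* Let $r_0=1$ and $r_{i+1}=g(r_i)$.

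(1) Such abstractions are decidable, and so is their intersection. Conversely, for $j\in\{0,1\}$, let $I_j$ consist of the words with length in $(r_i,r_{i+1}]$ for some $i\equiv j\pmod2$. A decidable $K$ equals $(K\cup I_0)\cap(K\cup I_1)$, and both factors are decidable and thick. Apply Theorems 3 and 5.

(2) Take a deterministic Turing machine that accepts exactly the inputs $1^i$ with $i\ge1$, using more than $r_{2i}$ steps on $1^i$. Let $V$ be the set of standard encodings of its accepting computations. The complement of $V$ is context-free [Hartmanis, 1967].

Fewer than $i$ words of $V$ have length at most $r_{2i}$. Hence $V$ misses at least $i$ of the first $2i$ ranges $(r_h,r_{h+1}]$, and its complement is thick. It is not regular, because $V$ is infinite and its set of lengths has arbitrarily long gaps. ∎

**Complexity.** With the interval hull, non-regularity does not even raise the complexity class. Define
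$$n_i=2^{2^{3^i}},\qquad L_j=\{a^n\mid n_i\le n\le n_{i+1}\text{ for some }i\ge0\text{ with }i\equiv j\ (\mathrm{mod}\ 2)\}$$
for $j\in\{0,1\}$. Both languages are closed, since $n_{i+1}>2n_i$. Let $\mathcal T_j$ be the theory $\mathcal T_{L_j}$ for the interval hull.

**Theorem 6.** *For $j\in\{0,1\}$, satisfiability of $\mathrm{LTL}_f^{MT}$ over the complete theory $\mathcal T_j$ is PSPACE-complete, and the abstraction of $\phi_{\mathrm{path}}$ is not regular.*

*Proof.* The abstraction is $L_j$, which is infinite and has arbitrarily long gaps. Hardness is inherited from LTLf.

For membership, let $m=|\phi|$ and $r=2^\rho$. By Lemma 1 and the bound on the size of types, there is a constant $c\ge2$ such that
$$rk(S_r+1)\le2^{cm^2\rho^2}.$$
Take the least $i\equiv j\pmod2$ for which $\rho=2^{3^i}$ is at least $cm^2$. Then $q<\rho\le(cm^2)^9$ and $r=n_i$. Moreover,
$$rk(S_r+1)\le2^{\rho^3}=n_{i+1}.$$
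So $L_j$ contains the range required in Line 2 of Algorithm 1, and $\phi$ is satisfiable exactly when $\mathcal A_r$ accepts some word.

The states of $\mathcal A_r$ have polynomial size. By Lemma 1 and Theorem 3, its states and transitions can be recognized in polynomial space. We guess an accepting path one state at a time and apply Savitch's theorem. ∎

The proof gives every satisfiable formula a model of length $2^{|\phi|^{O(1)}}$. The semi-decision procedure of Geatti et al. [2022] therefore becomes a decision procedure over $\mathcal T_j$ when stopped at that depth.

Note that $\phi_{\mathrm{path}}$ does not have finite memory: after $n$ steps its history says $a^n\in D(s,x)$, and these conditions are pairwise inequivalent. Note also that $L_j$ has no infinite regular subset, so the cubes of Theorem 1 cannot be replaced by ordinary pumping.

## 6 Combining theories

The *disjoint sum* $\mathcal T\oplus\mathcal T'$ consists of all pairs of a structure of $\mathcal T$ and a structure of $\mathcal T'$, with sorts and symbols renamed apart. It preserves first-order decidability. For the temporal logic, regularity on one side is enough, even if no algorithm produces the finite automata.

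**Theorem 7.** *If $\mathcal T$ and $\mathcal T'$ are LTLf-decidable and all abstractions over $\mathcal T$ are regular, then $\mathcal T\oplus\mathcal T'$ is LTLf-decidable.*

The regularity assumption cannot be dropped.

**Theorem 8.** *Satisfiability of $\mathrm{LTL}_f^{MT}$ is PSPACE-complete over $\mathcal T_0$ and over $\mathcal T_1$, but undecidable over $\mathcal T_0\oplus\mathcal T_1$, even for quantifier-free formulas.*

*Proof.* The first part is Theorem 6. For the second, conjoin a copy of $\phi_{\mathrm{path}}$ over each sort. This quantifier-free formula has the one-letter abstraction
$$L_0\cap L_1=\{a^{n_i}\mid i\ge1\}.$$
By the proof of Corollary 1, this language contains no 2-cube. Theorem 1 applies. ∎

## 7 Conclusions

We showed that $\mathrm{LTL}_f^{MT}$ can have non-regular abstractions over a theory for which it is no harder than LTLf. An LTLf-decidable theory with a non-regular abstraction always loses closure under complement, and it may lose decidability when combined with another one.

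Our theories were built for the purpose, and we have not characterized the languages that occur as abstractions over a single LTLf-decidable theory. Cubes are necessary for an infinite language, and thickness is sufficient for a decidable one. Two cases that we leave open are $\{a^mb^n\mid m\ne n\}$ and $\{a^p\mid p\text{ prime}\}$. We also do not know whether a theory that can be combined with every LTLf-decidable theory must have only regular abstractions.

## A Proofs

### Boolean abstractions

**Proof of Lemma 1.** Given $\phi$, take as control states the sets of subformulas of $\phi$, plus one final state. The initial state is $\{\phi\}$.

From a set $\Phi$, apply the expansion rules of the tableau: split conjunctions, choose disjuncts, and unfold $\mathsf U$ and $\mathsf R$. This ends in a set $\Psi$ of first-order, $\mathsf X$ and $\widetilde{\mathsf X}$ formulas. For each possible $\Psi$ and each letter $a$, let $\gamma$ be the conjunction of $\lambda_a$ and the first-order formulas in $\Psi$. Add the following transitions from $\Phi$ on $a$.

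- One leads to $\{\psi\mid\mathsf X\psi\in\Psi\text{ or }\widetilde{\mathsf X}\psi\in\Psi\}$. Its guard is $\gamma$, with next and weak next terms read as primed registers.
- If $\Psi$ has no $\mathsf X$ formula, one leads to the final state. Its guard is $\gamma$, with strong atoms replaced by false and weak atoms by true, as at the last instant of a trace.

Each $\Phi$ is equivalent to the disjunction of its expansions. By induction on length, the accepting runs from $\Phi$, without their last configuration, give exactly the labelled traces satisfying $\Phi$. The bounds follow from the construction.

Conversely, code each transition by a proposition. An LTLf formula says that exactly one holds at each instant, and that they form a path from the initial state to a final state. Require that a transition with guard $\gamma$ always implies
$$(\mathsf X\top\land\gamma(\bar x,{\bigcirc}\bar x))\lor(\widetilde{\mathsf X}\bot\land\gamma(\bar x,\bar y)),$$
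where $\bar y$ are fresh variables. Let $\lambda_a$ say that the current transition reads $a$. ∎

### What decidability rules out

**Proof of Theorem 1.** Let $\mathcal A$ accept $K$. We reduce from the halting problem for two-counter machines started with zero counters [Minsky, 1967].

We first simulate such a machine $N$ by a nondeterministic machine with three *integer* counters and only increments, decrements and zero tests. To check that a counter is positive, it transfers one or more units to the third counter and tests the original for zero. It then transfers units back and tests the third counter for zero.

Let $N'$ perform this simulation in $3d$ consecutive *rounds*. Each round ends, after $N$ halts, with arbitrarily many decrements followed by a zero test on each counter.

We simulate $N'$ by a $\mathcal T$-automaton $\mathcal B$. For each counter, $\mathcal B$ stores two configurations of $\mathcal A$, called *pebbles*. They start equal, in the initial state. To *advance* a pebble is to move it along a run of $\mathcal A$ whose label has exactly one letter from $\Delta$.

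- An increment advances the first pebble.
- A decrement advances the second pebble.
- A zero test requires the two pebbles to be equal.

After the last round, $\mathcal B$ moves each first pebble along a run to a final state, and then accepts. Its guards use only those of $\mathcal A$ and equalities.

Suppose that $N$ halts, so $N'$ has a complete computation. Choose an accepting run of $\mathcal A$ with more letters from $\Delta$ than that computation has steps. Let all pebbles follow this run, stopping immediately after letters from $\Delta$. Then $\mathcal B$ accepts.

Conversely, take an accepting run of $\mathcal B$ and fix a counter. Let $y_h$ and $y_h'$ be the words read by its two pebbles between zero tests $h-1$ and $h$, counting the start as test $0$. Let $z$ be the word read after the last test, test $e$. The pebbles coincide at every test, so
$$\{y_1,y_1'\}\cdots\{y_e,y_e'\}\,z\subseteq K.$$
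Call test $h$ *wrong* if $|y_h|_\Delta\ne|y_h'|_\Delta$. If $d$ tests were wrong, this set would contain a $d$-cube.

Hence fewer than $3d$ tests are wrong in total, and some round has none. That round begins at the start of the run or just after a test of every counter. At each of its zero tests, the tested counter has therefore had as many increments as decrements within the round. So the round is a correct simulation from zero counters, and $N$ halts.

Thus $\mathcal B$ is nonempty exactly when $N$ halts. Both claims follow by Lemma 1. ∎

**Proof of Theorem 2.** Every regular language is an abstraction, which gives the direction from right to left.

Suppose that abstractions are closed under complement. By Lemma 1, they are also closed under union and under letter-to-letter morphisms. They are closed under inverse images of morphisms sending each letter to a letter or to the empty word, since an automaton can idle on erased letters.

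Let $K\subseteq\Gamma^+$ be an abstraction. Extend monadic second-order logic on words by an atom $K(Z)$, meaning that the letters at the positions in $Z$ spell a word of $K$. Code free variables by extra tracks of the alphabet, as usual. Then the new atom defines an inverse image of $K$, the other atoms define regular languages, and existential quantification is a letter-to-letter morphism. By induction, every language definable in this logic is an abstraction.

Take new letters $a,b$ and consider the words in $(\Gamma^+a)^+(\Gamma^+b)^+\Gamma^*$. Call the factors from $\Gamma^+$ *$a$-blocks* or *$b$-blocks*, according to the letter that follows them. Call the last factor the *tail*. Two blocks $u,v$ are *similar* if
$$uz\in K\iff vz\in K\qquad\text{for every scattered subword }z\text{ of the tail}.$$
Similarity is definable by quantifying over a set of tail positions. So the language $H$ of words in which it is a bijection between $a$-blocks and $b$-blocks is an abstraction. Each word of $H$ projects to some $a^nb^n$.

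If $K$ is not regular, every $n\ge1$ occurs. Indeed, the Myhill–Nerode theorem gives $n$ nonempty words that are pairwise distinguished by suffixes. Use them both as the $a$-blocks and as the $b$-blocks, and concatenate the distinguishing suffixes to form the tail. This contradicts Corollary 1. ∎

### Path spaces

**Lemma 2.** *Every countable space has a generic extension.*

*Proof.* There are countably many pairs of a tuple $\bar b$ and an $r$-type for $\bar b$ with one more point. Treat them in turn, adding such a point whenever some extension of the current space has one, and take the union. Repeat this $\omega$ times and take the union $X$.

If a type occurs over $\bar b$ in an extension of $X$, it occurred in an extension at the stage when it was treated. So it occurs over $\bar b$ in $X$. ∎

We regard a space as the graph with an edge $(x,w,y)$ for each $w\in D(x,y)$.

**Lemma 3.** *Insert a new point $b$ in a space $Y$, with some edges into and out of $b$. Suppose that $ww'\in D(x,y)$ for all edges $(x,w,b)$ and $(b,w',y)$. Then the generated space extends $Y$.*

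*Proof.* In a path between old points $x,y$, a passage through $b$ can be replaced by an old edge with the same label. The label of the path thus lies in $D(x,y)$, which is closed. ∎

**Lemma 4.** *Let $\bar c$ in a space $X$ and $\bar b$ in a generic space $Y$ have the same $2r$-type. For every $c\in X$ there is $b\in Y$ such that $\bar cc$ and $\bar bb$ have the same $r$-type.*

*Proof.* This is clear if $c$ occurs in $\bar c$. Otherwise, insert a new point $b$ in the order of $Y$, placed relative to $\bar b$ as $c$ is relative to $\bar c$. Add the edges
$$(b_i,w,b)\ \text{ for }w\in D(c_i,c)|_r,\qquad(b,w',b_j)\ \text{ for }w'\in D(c,c_j)|_r.$$
For any two such edges, $ww'\in D(c_i,c_j)|_{2r}=D(b_i,b_j)|_{2r}$. By Lemma 3, the generated space extends $Y$.

Let $b_h<b$, and let $P$ be the set of labels of paths from $b_h$ to $b$. It contains $D(c_h,c)|_r$. A word of $P|_{2r}$ is either the label of a single new edge, or a product $uw$ with $w\in D(c_i,c)$ and
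$$u\in D(b_h,b_i)|_{2r}=D(c_h,c_i)|_{2r}.$$
In both cases it lies in the closed set $D(c_h,c)$. By (H2), $\langle P\rangle|_r=D(c_h,c)|_r$.

Paths out of $b$ are symmetric. The required type thus occurs in an extension of $Y$, and by genericity it occurs in $Y$. ∎

**Proof of Theorem 3.** (1) We use induction on the formula. Atoms depend only on the $1$-type, and connectives are immediate. Consider $\exists y\,\psi'$, with $\psi'$ of rank at most $q-1$. Lemma 4 with $r=2^{q-1}$ transfers a witness between any two tuples of the same $2^q$-type.

By Lemma 2, every type occurs in a generic space. Hence $\exists y\,\psi'$ holds of a $2^q$-type $\tau$ exactly when $\psi'$ holds of some $2^q$-type of $\bar xy$ that restricts to $\tau$. This gives a recursive evaluation procedure.

For the interval hull, each level of the recursion enumerates candidate types of polynomial size. To recognize a type, we compare the candidate with the space it generates, one pair of points and one length $n$ at a time. The length $n$ is in the generated set exactly when two paths between these points have labels of lengths $m\le n\le m'\le2m$. A path has fewer edges than there are points, and its edge labels are written in binary. Exhaustive search therefore takes polynomial space.

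(2) The two-point space with $D(s,t)=L$ has a generic extension, so $\mathcal T_L$ is nonempty. The types of $(s,t)$ are determined by $L$, so $\mathcal T_L$ is complete by (1).

We claim that, in a generic space, $a_1\cdots a_n\in D(x,y)$ exactly when there are points $x=x_0,\dots,x_n=y$ with $E_{a_i}(x_{i-1},x_i)$ for all $i$. The direction from right to left follows from Definition 1.

For the other direction, the case $n=1$ is the definition of $E_a$. Let $aw\in D(x,y)$ with $w$ nonempty. By Lemma 3, an extension has a point $b$ between $x$ and $y$ with $a\in D(x,b)$ and $w\in D(b,y)$. By genericity, so does the space itself. The claim follows by induction.

So $L$ is accepted by the automaton that starts its register at $s$, follows $E_a$ on reading $a$, and ends at $t$. For $\Gamma=\{a\}$, the claim also shows that $\phi_{\mathrm{path}}$ has a model of length $n$ exactly when $a^n\in L$. ∎

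### The decision procedure

Call a graph *$r$-saturated* if its edge labels have length at most $r$, and every path with a label of length at most $r$ has a *shortcut*, that is, an edge with the same endpoints and label. Every $r$-type is an $r$-saturated graph.

**Lemma 5.** *Let $G$ and $H$ be finite $r$-saturated graphs with the same order and edges on their common points. Then they are induced subgraphs of an $r$-saturated graph on the union of their points.*

*Proof.* Extend the two orders to a common linear order, and take the union of the edges.

Consider a path between two points of $G$, with a label of length at most $r$. Each maximal segment of edges outside $G$ lies in $H$ and joins two common points. It has a shortcut in $H$, which is then also an edge of $G$. After these replacements the path lies in $G$, so it has a shortcut in $G$. The same holds with $G$ and $H$ exchanged.

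Now add a shortcut for every path with a label of length at most $r$. The result is $r$-saturated and has no new edges within $G$ or within $H$. ∎

**Proof of Theorem 4.** Taking $r$-types along a run of $\mathcal A$ gives a run of $\mathcal A_r$.

Conversely, let $\theta_1,\dots,\theta_\ell$ witness the transitions of an accepting run of $\mathcal A_r$. Take disjoint copies of these graphs and glue them one after another by Lemma 5, identifying $\bar x'$ in $\theta_i$ with $\bar x$ in $\theta_{i+1}$. We get an $r$-saturated graph $G$ that has every $\theta_i$ as an induced subgraph. It has one copy of $s$, one of $t$, and at most $k(\ell+1)$ points. Its path labels thus have length at most $rk(\ell+1)$.

Every path from $s$ to $t$ in $G$ has its label in $L$. For labels of length at most $r$, this follows from saturation, since the edges from $s$ to $t$ carry exactly $L|_r$. For longer labels, it is the hypothesis on $L$.

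Add an edge $(s,w,t)$ for each $w\in L$ longer than $r$, and let $Y$ be the generated space. Edges go forward, so a path from $s$ to $t$ that uses a new edge consists of that edge alone. Hence $D(s,t)=\langle L\rangle=L$ in $Y$.

It remains to check the guards. Let $x<y$ be points of $\theta_i$. Let $A$ be the set $D(x,y)$ in a space where $\theta_i$ occurs, and let $P$ be the set of labels of paths from $x$ to $y$ in the enlarged graph. The new edges have labels longer than $r$, so saturation gives $P|_r=A|_r$. Since $r\ge2^{q+1}$ and $A$ is closed, (H2) gives
$$\langle P\rangle|_{2^q}=A|_{2^q}.$$
The points of $\theta_i$ therefore have in $Y$ the $2^q$-type prescribed by $\theta_i$.

A generic extension of $Y$ belongs to $\mathcal T_L$. By Theorem 3, all the guards hold in it, so $\mathcal A$ accepts the word. ∎

### Combining theories

**Proof of Theorem 7.** Every first-order formula over the sum is effectively equivalent to a disjunction of formulas $\gamma\land\gamma'$, with $\gamma$ over $\mathcal T$ and $\gamma'$ over $\mathcal T'$. This holds for atoms and is preserved by Boolean operations. An existential quantifier distributes over the disjunction and then binds in only one of the two conjuncts.

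Given an automaton over the sum, we may thus assume that each guard has the form $\gamma\land\gamma'$. Relabel each transition by its own name. Keeping only the guards $\gamma$ gives a $\mathcal T$-automaton with some language $K$. Keeping only the guards $\gamma'$ gives a $\mathcal T'$-automaton with some language $K'$. The given automaton is nonempty exactly when $K\cap K'\ne\emptyset$.

Search in parallel for a word in $K\cap K'$, and for a regular language $R$ with
$$K\setminus R=\emptyset\quad\text{and}\quad K'\cap R=\emptyset.$$
Each candidate can be checked, because both theories are LTLf-decidable. If the intersection is nonempty, only the first search succeeds. If it is empty, only the second can succeed, and it does, since $R=K$ is regular. ∎
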